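# Sharp bounds for spot volatility estimation from Fourier coefficients of unevenly sampled returns

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fourier method estimates spot volatility from the Fourier coefficients, up to a cutoff $n'$, of $n$ unevenly spaced returns. We determine how well any function of these coefficients can do when $2n'/n\to\theta>0$ and the observation times have a local density $\nu$ bounded away from zero and infinity. For a Brownian log-variance, without drift, leverage, jumps or microstructure noise, we find the exact asymptotic minimum of the relative mean square error at every interior continuity point of $\nu$. It equals the full-sample minimum with $\nu$ replaced by an effective density $\lambda$. For exact coefficients and $\theta<1$, $\lambda$ is a constrained equilibrium density, which depends on the sampling over the whole day. For coefficients with Gaussian errors of variance $e^{-\kappa n}$, it is given by a double obstacle problem. A kernel average of squared fitted returns attains the bound, and it satisfies a stable central limit theorem that allows drift and leverage. The local Nyquist cutoff suggested by Mancini, Mattiussi and Renò turns out to be necessary for efficiency at subexponential precision. At exponential precision it can be lowered, except where $\nu$ is minimal.

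**Keywords** Spot volatility · Fourier estimator · Uneven sampling · Efficiency bound · Equilibrium measure

**Mathematics Subject Classification** 62G20 · 91G70 · 31A15

**JEL Classification** C13 · C14 · C58

## 1 Introduction

A main attraction of the Fourier method of Malliavin and Mancino [14] is that it applies directly to unevenly spaced prices. The $n$ returns are summarized by their Fourier coefficients up to a frequency $n'$, and volatility is estimated from this summary.

Mancini, Mattiussi and Renò [15] wrote the Fourier spot estimator as a delta sequence estimator plus a sum of cross products. They showed that, without leverage or noise, the cross products can only add variance. On the basis of simulations, they suggested in their Sect. 4 the cutoff

$$n'=\frac{n}{2H'(\bar t)} \tag{1.1}$$

for estimation at time $\bar t$, where $H$ is the quadratic variation of time. For their grids, this is the Nyquist frequency of the observations near $\bar t$. It is natural to ask whether a better use of the same coefficients could reduce the variance, or allow a lower cutoff.

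Related work has studied particular estimators. Clément and Gloter [4] give limit theorems for the Fourier method on irregular grids, and Chen [5] treats volatility functionals. On regular grids, Mancino, Mariotti and Toscano [16] obtain the rate $n^{1/4}$ for the Fourier spot estimator and show that $n'=n/2$ minimizes its variance. Foster and Nelson [9] and Figueroa-López and Li [8] identify the exponential kernel as the best kernel for Brownian volatility. We know of no sharp bound covering all functions of the coefficients on an uneven grid.

The purpose of this paper is to give such a bound and to attain it. Let $2n'/n\to\theta$, and let $\nu$ be the relative density of the observation times, so that $\nu=1/H'$ in (1.1). One expects the coefficients to be worth a sample of density $\min\{\theta,\nu(\bar t)\}$ near $\bar t$. For a Brownian log-variance without drift, leverage, jumps or noise, we prove that they are worth no more if they are known to subexponential precision. Exact coefficients can be worth more. The degrees of freedom that cannot be used in sparsely sampled periods reappear in densely sampled ones, and they are distributed like a charge in logarithmic equilibrium. For example, if $\nu(t)=1+\beta\cos t$, full efficiency is reached exactly at

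$$\theta=\tfrac12\big(\nu(\bar t)+\min\nu\big),$$

whereas (1.1) corresponds to $\theta=\nu(\bar t)$.

Our tools come from outside volatility estimation. Constrained equilibrium measures were developed for discrete orthogonal polynomials by Rakhmanov [18] and Dragnev and Saff [6]. For their connection with exponential ill-conditioning, see [17]. Local laws for related point processes appear in [2, 3, 12]. We need a version for rough grids and weights, and we prove it here.

Section 2 describes the setting and defines the effective density. Section 3 gives the lower bound and the estimator that attains it. Section 4 draws the consequences for the cutoff, and Sect. 5 concludes. The proofs are in Appendix A.

## 2 The setting and the effective sampling density

We take the horizon to be $2\pi$, identify $[0,2\pi)$ with the circle, and fix $\bar t\in(0,2\pi)$. The logarithmic price satisfies

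$$dX_t=\mu_t\,dt+\sigma_t\,dW_t$$

on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathrm P)$, with $\mu,\sigma$ adapted and càdlàg. The observation times $0=t_0<\dots<t_n=2\pi$ are deterministic. We write $\Delta_i=t_i-t_{i-1}$, $\Delta X_i=X_{t_i}-X_{t_{i-1}}$ and $\overline\Delta_n=2\pi/n$. For an arc $I$, $N_n(I)$ is the number of points $t_0,\dots,t_{n-1}$ in $I$.

**Assumption 2.1** (i) $\min_i\Delta_i\ge n^{-C}$ for some $C$ and all large $n$.

(ii) There is a measurable function $\nu$, bounded away from zero and infinity and continuous at $\bar t$, such that, with $\ell_n=(\log n)^2/n$,

$$\sup_{|I|=\ell_n}\Big|\overline\Delta_nN_n(I)-\int_I\nu\Big|=o(\ell_n).$$

Then $\nu$ has mean one. Part (ii) holds with $\nu=1/H'$ for the grids of [15, Assumption 2.2] when $H'$ is piecewise Lipschitz and bounded away from zero. Both parts hold almost surely for ordered i.i.d. times with density $\nu/2\pi$, by Bernstein's inequality and union bounds.

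Set $m=2n'+1$, and let $e(t)\in\mathbb R^m$ have the entries $1$, $\sqrt2\cos st$ and $\sqrt2\sin st$ for $1\le s\le n'$. The data are

$$Z=\sum_{i=1}^n e(t_{i-1})\Delta X_i+\delta_n\xi,\qquad \delta_n^2=e^{-n\kappa_n}, \tag{2.1}$$

where $\xi$ is standard normal in $\mathbb R^m$ and independent of $\mathcal F$. The last term models the precision with which the coefficients are known. If $\kappa_n=\infty$, then $Z$ is equivalent to the exact coefficients in [15, (4.3)] with $|s|\le n'$.

**Assumption 2.2** We have $\theta_n:=m/n\to\theta\in(0,\infty)$ and $\kappa_n\to\kappa$ in $[0,\infty]$. If $\kappa=\infty$, then $\theta<1$.

The last restriction is natural, since exact coefficients determine all the returns once $m\ge n$.

Let $\Lambda$ be the operator on the circle with $\Lambda e^{\mathrm ist}=|s|e^{\mathrm ist}$. For $u\ge0$, put

$$Ru(t)=\int_0^{2\pi}u(s)\,\omega(t-s)\,ds\in[0,\infty],\qquad \omega(t)=\frac1{2\pi(1-\cos t)}.$$

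**Definition 2.3** A continuous real function $u$ on the circle is a *potential* for $(\theta,\kappa,\nu)$ if $0\le u\le\kappa$, the function $p=\theta-\Lambda u$ is bounded, and

$$p\le\nu\ \text{ a.e. on }\{u<\kappa\},\qquad p\ge\nu\ \text{ a.e. on }\{u>0\}. \tag{2.2}$$

The *effective sampling density* is

$$\lambda(t)=\min\{\nu(t),\ \theta+Ru(t)\}. \tag{2.3}$$

**Proposition 2.4** *Under Assumptions 2.1 and 2.2, a potential exists, and any two differ by a constant. We have $\lambda=\min\{p,\nu\}$ a.e. The function $\lambda$ is continuous at $\bar t$, and $\lambda(\bar t)$ does not depend on the choice of potential.*

If $\kappa=\infty$, then $\lambda=p$ has mean $\theta$. In this case (2.2) is the Euler–Lagrange condition for minimizing

$$\iint\log\frac1{|e^{\mathrm is}-e^{\mathrm it}|}\,\lambda(s)\lambda(t)\,ds\,dt$$

over the densities $0\le\lambda\le\nu$ of mean $\theta$. This is the constrained energy problem of [6, 18].

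## 3 Efficient estimation from the Fourier coefficients

### 3.1 The lower bound

We work in the model

$$\mu\equiv0,\qquad \log\sigma_t^2=\log\sigma_0^2+\eta B_t, \tag{3.1}$$

where $\sigma_0,\eta>0$ are constants and $B$ is a Brownian motion independent of $W$. This is the simulation model (2.15) of [15] without its drift, leverage and jump. As there, we measure relative errors.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 and model (3.1) hold. For every sequence of measurable functions $T_n$, which may depend on the grid and on all parameters,*

$$\liminf_{n\to\infty}\ \overline\Delta_n^{-1/2}\,\mathrm E\Big[\Big(\frac{T_n(Z)}{\sigma^2_{\bar t}}-1\Big)^2\Big]\ \ge\ \frac{\eta}{\sqrt{2\lambda(\bar t)}}. \tag{3.2}$$

Since (3.1) is a single model, (3.2) is also a minimax lower bound for every class containing it.

### 3.2 An estimator that attains the bound

Let $\Phi$ be the $n\times m$ matrix with rows $\sqrt{\Delta_i}\,e(t_{i-1})^\top$, and set

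$$\Sigma=\Phi^\top\Phi+\delta_n^2\,\mathrm{Id},\qquad \widehat y=\Phi\Sigma^{-1}Z,\qquad \Pi=\Phi\Sigma^{-1}\Phi^\top .$$

For exact coefficients, $\widehat y$ is the least squares fit to the standardized returns $\Delta X_i/\sqrt{\Delta_i}$. Weighted trigonometric fits of this kind are familiar in signal processing [7].

Let $K\ge0$ have bounded variation, with $\int K=1$ and $K(x)\le Ce^{-|x|}$. With the delta sequence $f_n(x)=K(x/h_n)/h_n$, define

$$\widetilde\sigma^2_n(\bar t)=\frac{\sum_{i=1}^nf_n(t_{i-1}-\bar t)\big(\widehat y_i^{\,2}-(\Pi-\Pi^2)_{ii}\big)}{\sum_{i=1}^nf_n(t_{i-1}-\bar t)\,(\Pi^2)_{ii}}. \tag{3.3}$$

This is a function of $Z$. For exact coefficients $\Pi^2=\Pi$, and the estimator is nonnegative.

**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold, and suppose that $n\kappa_n\ge(\log n)^7$ for large $n$, which is automatic if $\kappa>0$.*

(i) *Suppose that $\mu$ and $\sigma$ are bounded, and that $\mathrm E|\sigma_s-\sigma_t|^2\le C|s-t|^\Gamma$ for $s,t$ near $\bar t$, where $0<\Gamma\le2$. Let $nh_n\ge n^c$ for some $c>0$ and $nh_n^{1+\Gamma}=O(1)$. Then, $\mathcal F$-stably in law,*

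$$\sqrt{\frac{h_n}{\overline\Delta_n}}\Big(\widetilde\sigma_n^2(\bar t)-\int_0^{2\pi}f_n(s-\bar t)\sigma_s^2\,ds\Big)\longrightarrow \mathbf{MN}\Big(0,\ \frac{2\sigma^4_{\bar t}}{\lambda(\bar t)}\int K^2\Big),$$

*where $\mathbf{MN}$ denotes a mixed normal law. If $nh_n^{1+\Gamma}\to0$, the centering can be replaced by $\sigma^2_{\bar t}$.*

(ii) *In model (3.1), take $K(x)=\frac12e^{-|x|}$ and $h_n=\eta^{-1}\big(2\overline\Delta_n/\lambda(\bar t)\big)^{1/2}$. Then*

$$\lim_{n\to\infty}\overline\Delta_n^{-1/2}\,\mathrm E\Big[\Big(\frac{\widetilde\sigma_n^2(\bar t)}{\sigma^2_{\bar t}}-1\Big)^2\Big]=\frac{\eta}{\sqrt{2\lambda(\bar t)}}.$$

Part (i) allows arbitrary leverage. Its variance is that of [15, Theorem 2.7], with $H'(\bar t)$ replaced by $1/\lambda(\bar t)$.

**Remark 3.3** (The full sample) If all returns are available, the same proofs apply with the identity in place of the projection matrix. The optimal constant is then $\eta/\sqrt{2\nu(\bar t)}$. In model (3.1), passing to the coefficients therefore multiplies the smallest asymptotic risk by exactly $\sqrt{\nu(\bar t)/\lambda(\bar t)}$.

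## 4 Relation to the Fourier estimator and its cutoff

In view of Remark 3.3, we call $\theta$ *lossless at $\bar t$* if $\lambda(\bar t)=\nu(\bar t)$. Write $\nu_*=\operatorname{ess\,inf}\nu$.

**Proposition 4.1** *Let Assumptions 2.1 and 2.2 hold.*

(i) *If $\kappa=0$ or $\theta\le\nu_*$, then $\lambda(\bar t)=\min\{\theta,\nu(\bar t)\}$. In particular, for $\kappa=0$, $\theta$ is lossless at $\bar t$ if and only if $\theta\ge\nu(\bar t)$.*

(ii) *If $0<\kappa<\infty$ and $\nu(\bar t)>\nu_*$, then some $\theta<\nu(\bar t)$ is lossless at $\bar t$.*

Thus (1.1) is the threshold for all estimators at subexponential precision. Any exponential precision lowers it, except where sampling is sparsest.

The Fourier estimator [15, (4.1)] with $N=o(n)$ volatility frequencies is a quadratic form, with polynomially bounded entries, in the coefficients up to frequency $n'+N$. Errors of variance $e^{-(\log n)^7}$ do not change its asymptotic risk. Hence it obeys (3.2) with $\min\{\theta,\nu(\bar t)\}$ in place of $\lambda(\bar t)$, even when computed exactly. So does every other quadratic form with polynomially bounded entries.

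For a U-shaped sampling intensity, the effective density is explicit.

**Proposition 4.2** *Let $\nu(t)=1+\beta\cos t$ with $0<\beta<1$, let $\theta<1$, and let $2\beta\le\kappa\le\infty$. If $\theta\le1-\beta$, then $\lambda\equiv\theta$. Otherwise,*

$$\lambda(t)=1+\beta\cos t-2\beta\Big|\cos\frac t2\Big|\sqrt{\Big(\frac{1-\theta}\beta-\sin^2\frac t2\Big)^+}.$$

*Consequently, $\theta$ is lossless at $\bar t$ if and only if $\theta\ge(\nu(\bar t)+\nu_*)/2$.*

For instance, with $\beta=0.8$ and $\bar t=\pi/2$, rule (1.1) asks for $n'=0.5\,n$, while $n'=0.3\,n$ suffices with exact coefficients. The deficit $\nu-\lambda$ is a multiple of the Gross–Witten density [11].

**Remark 4.3** (The gain is unbounded) Let $\nu=\epsilon$ outside an arc of length $2\pi\epsilon$, and let $\nu$ be constant on that arc. Take $\theta=1/2$ and $\kappa=\infty$. Since $\lambda\le\nu$ has mean $1/2$, its average over the arc is at least $1/(2\epsilon)-1$. So the ratio of $\lambda(\bar t)$ to $\min\{\theta,\nu(\bar t)\}$ can be arbitrarily large.

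## 5 Conclusions

For a Brownian log-variance without drift, leverage, jumps or noise, we have found the smallest asymptotic risk attainable from the Fourier coefficients of unevenly sampled returns. At subexponential precision, the bound depends only on the cutoff and the local sampling density. At exponential precision, it also depends on the sampling at distant times. Exploiting this dependence requires a number of digits proportional to $n$. For numerically stable methods, therefore, the cutoff (1.1) cannot be lowered without a loss of efficiency.

We have not determined the optimal constant under leverage, where Theorem 3.2(i) gives only an attainable variance. Microstructure noise and asynchronous multivariate sampling are also left open.

## Appendix A: Proofs

Constants $C$ do not depend on $n$ and may change from line to line. We take $n$ large and write $\ell=\ell_n$ and $h=h_n$. Put $L(t)=\log|2\sin(t/2)|$ and

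$$\mathcal E(u,v)=\int u\,\Lambda v=\frac12\iint\big(u(s)-u(t)\big)\big(v(s)-v(t)\big)\,\omega(s-t)\,ds\,dt,$$

with $\mathcal E(u)=\mathcal E(u,u)$. The function $L$ has Fourier series $-\sum_{s\ge1}\cos(st)/s$, and $\|L(\cdot+x)-L\|_1\le C|x|\log(10/|x|)$ for $|x|\le\pi$. Hence $u$ differs from $-\pi^{-1}L*\Lambda u$ by a constant, and

$$|u(t+x)-u(t)|\le C\|\Lambda u\|_\infty|x|\log(10/|x|). \tag{A.1}$$

Let $\mathcal P_y(t)=\sinh y/(2\pi(\cosh y-\cos t))$ be the Poisson kernel. The harmonic extension $U(\cdot,y)=\mathcal P_y*u$ of a potential satisfies

$$\partial_yU(\cdot,y)=\mathcal P_y*(p-\theta). \tag{A.2}$$

The first lemma uses a barrier argument of a kind that is standard for obstacle problems.

**Lemma A.1** *Let $u_n$ be potentials for $(\theta_n,\kappa_n,\nu_n)$, with effective densities $\lambda_n$. Suppose that $u_n$ converges uniformly to a potential $u$ for $(\theta,\kappa,\nu)$, and that $\nu_n(t)\to\nu(\bar t)$ as $(n,t)\to(\infty,\bar t)$. Then $\lambda_n(t)\to\min\{\nu(\bar t),\theta+Ru(\bar t)\}$ in the same limit.*

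*Proof* Put $r=Ru(\bar t)$. Fatou's lemma gives $\liminf Ru_n(t)\ge r$, which settles the case $\theta+r\ge\nu(\bar t)$. Otherwise, choose $\alpha>0$ with $\nu(\bar t)-\theta>r+3\alpha$.

Fix $y_0\in(0,1)$. For $|t-\bar t|\le2\rho$ and $y_0\rho\le y\le\rho$, the kernel $\mathcal P_y(t-s)/y$ is at most $C(y_0)\,\omega(\bar t-s)$, and it tends to $\omega(\bar t-s)$ as $\rho\to0$. So $U(t,y)=y(r+o(1))$ uniformly on this set. By (A.2), $\partial_yU$ is bounded. Choosing first $y_0$ and then $\rho$ small, we get $U\le ry+\alpha\rho/2$ on $[\bar t-2\rho,\bar t+2\rho]\times[0,\rho]$. For large $n$, the extension $U_n$ of $u_n$ is at most $ry+\alpha\rho$ there. We may also assume that $\nu_n-\theta_n\ge r+3\alpha$ within distance $3\rho$ of $\bar t$.

For $|s-\bar t|\le\rho$, consider on $[s-\rho,s+\rho]\times[0,\rho]$ the harmonic function

$$V(t,y)=U_n(t,y)-(r+2\alpha)y-\frac\alpha\rho\big((t-s)^2-y^2\big).$$

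It is nonpositive on the top and on both sides. A positive maximum would thus be attained at a point $(t',0)$ with $u_n(t')>0$. By (2.2) and (A.2), $\liminf_{y\downarrow0}\partial_yV(t',y)\ge\alpha$, which is impossible at a maximum. Hence $u_n(s)=V(s,0)\le0$.

So $u_n$ vanishes on $[\bar t-\rho,\bar t+\rho]$ for large $n$, and $Ru_n(t)\to r$ by dominated convergence. □

*Proof of Proposition 2.4* Minimize

$$\mathcal J_\theta(v)=\tfrac12\mathcal E(v)-\int(\theta-\nu)v$$

over $v\in H^{1/2}$ with $0\le v\le\kappa$. The functional is convex and coercive on this set; when $\kappa=\infty$, this uses $\int(\theta-\nu)<0$. Let $u$ be a minimizer.

For smooth $\psi$, truncate $u+\epsilon\psi$ to $[0,\kappa]$. Truncation does not increase $\mathcal E$, and the result differs from $u$ by at most $|\epsilon\psi|$. Letting $\epsilon\to0$ from both sides gives $|\mathcal E(u,\psi)|\le\|\theta-\nu\|_\infty\|\psi\|_1$, that is,

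$$\|\Lambda u\|_\infty\le\|\theta-\nu\|_\infty. \tag{A.3}$$

By (A.1), $u$ is continuous. One-sided perturbations supported in the open sets $\{u<\kappa\}$ and $\{u>0\}$ give (2.2).

For two potentials $u,u'$, (2.2) gives $(p-p')(u-u')\ge0$ a.e. Thus $\mathcal E(u-u')\le0$, and $u-u'$ is constant.

Let $t$ be a Lebesgue point of $p$ with $u(t)=0$. As $y\downarrow0$, $U(t,y)/\sinh y$ tends to $p(t)-\theta$ by (A.2), and to $Ru(t)$ by monotone convergence. On $\{u>0\}$ we have $Ru=\infty$ and $p\ge\nu$ a.e. Hence $p\ge0$ and $\lambda=\min\{p,\nu\}$ a.e.

Lemma A.1 with constant sequences shows that $\lambda$ is continuous at $\bar t$. Its value there is therefore determined by $p$, which is unique. □

Let $\zeta=\ell^{-1}I_{[-\ell/2,\ell/2]}$, and from now on set

$$\nu_n=\overline\Delta_n\sum_i\zeta(\cdot-t_{i-1}).$$

This function has mean one, and $\nu_n=\nu*\zeta+o(1)$ uniformly by Assumption 2.1. That assumption also gives $\max_i\Delta_i\le\ell$.

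Let $u_n$ be a potential for $(\theta_n,\kappa_n,\nu_n)$, and let $p_n=\theta_n-\Lambda u_n$. By (A.3) and (A.1), the $p_n$ are uniformly bounded and the $u_n$ are equicontinuous. The $u_n$ are also uniformly bounded. This is clear if $\kappa<\infty$. If $\kappa=\infty$, then $u_n$ has a zero, since otherwise $p_n\ge\nu_n$ and $\theta_n\ge1$.

Along a uniformly convergent subsequence, $p_n$ converges weakly and (2.2) passes to the limit. So Lemma A.1 gives, ignoring null sets,

$$\min\{p_n(t),\nu_n(t)\}\to\lambda(\bar t)\qquad\text{as }(n,t)\to(\infty,\bar t). \tag{A.4}$$

We next represent the errors in (2.1) by additional nodes. The *observation nodes* are the points $t_{i-1}$, with arbitrary weights $w_i>0$. Put $\bar w=\max_i|\log w_i|$.

If $\delta_n>0$, we add $M=M_0n$ equally spaced *auxiliary nodes*, each of weight $\delta_n^2/M$. Here $M_0\ge1+\sup_n\|p_n\|_\infty$ is a fixed integer, so that $M>m$. After a rotation, they are at distance at least $\pi/(nM)$ from all observation nodes.

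Denote all nodes by $x_a\in[0,2\pi)$ and their weights by $w_a$. The nodes are $n^{-C}$-separated, and an arc of length $\ell$ contains at most $C\log^2n$ of them. Let $\Psi$ have the rows $\sqrt{w_a}\,e(x_a)^\top$. It has rank $m$, and by discrete orthogonality

$$\Psi^\top\Psi=\sum_{i=1}^nw_i\,e(t_{i-1})e(t_{i-1})^\top+\delta_n^2\,\mathrm{Id}. \tag{A.5}$$

Let $P=\Psi(\Psi^\top\Psi)^{-1}\Psi^\top$. Select a random set $S$ of $m$ nodes with probability

$$\mathrm Q(S)=\det P_{S,S}\ \propto\ \prod_{a\in S}w_a\prod_{\{a,b\}\subset S}|e^{\mathrm ix_a}-e^{\mathrm ix_b}|^2 .$$

The Cauchy–Binet formula shows that this is a probability, and Vandermonde's formula gives the product. It is the determinantal measure with kernel $P$: $\mathrm Q(F\subset S)=\det P_{F,F}$ for every set $F$ of nodes [13].

Identify a function $g$ on the nodes with a diagonal matrix, and write $g(S)=\sum_{a\in S}g(x_a)$. The cases $|F|=1,2$ give

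$$\mathrm E_{\mathrm Q}\,g(S)=\operatorname{tr}(Pg),\qquad \operatorname{Cov}_{\mathrm Q}\big(g(S),\tilde g(S)\big)=\operatorname{tr}(Pg\tilde g)-\operatorname{tr}(PgP\tilde g). \tag{A.6}$$

**Lemma A.2** *Let $D=\sup_I\big|\,|S\cap I|-\overline\Delta_n^{-1}\int_Ip_n\big|$, where $I$ ranges over all arcs. Then*

$$(\mathrm E_{\mathrm Q}D^2)^{1/2}\le C\log n\,(\log^3n+\bar w),$$

*with $C$ independent of the weights.*

*Proof* We begin with an exchange argument familiar from volume sampling; compare [1]. Let $\varrho=\varrho(S)$ be the largest ratio $\mathrm Q(S')/\mathrm Q(S)$ over the sets $S'$ obtained by exchanging one node. Each $S'$ arises from at most $Cn^2$ sets $S$, so

$$\mathrm E_{\mathrm Q}\,\varrho\le Cn^2. \tag{A.7}$$

For any node $a$, put $V_a=\log w_a+2\sum_{c\in S\setminus\{a\}}L(x_a-x_c)$. Exchanging $a\in S$ for $b\notin S$ changes $\log\mathrm Q$ by $V_b-V_a-2L(x_a-x_b)$. With $V_*=\min_{a\in S}V_a$, we thus have $V_a\ge V_*$ on $S$, and $V_b\le V_*+\log(4\varrho)$ off $S$. Define

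$$\tilde u=\frac1n\Big(2\sum_{a\in S}(L*\zeta)(\cdot-x_a)-V_*\Big),\qquad \tilde p=\overline\Delta_n\sum_{a\in S}\zeta(\cdot-x_a).$$

Then $\Lambda\tilde u=\theta_n-\tilde p$ and $0\le\tilde p\le C$.

Say that $x_a$ is *near* $t$ if their distance is at most $\ell/2$. In that case,

$$n\tilde u(t)=V_a-V_*-\log w_a+O(\log^3n).$$

Indeed, each node within $2\ell$ of $t$ contributes $O(\log n)$ to the error. For $j\ge2$, each of the $O(\log^2n)$ nodes at distance between $j\ell$ and $(j+1)\ell$ contributes $O(1/j)$.

Put $q_a=0$ at observation nodes and $q_a=\kappa_n$ at auxiliary nodes, and let $n\epsilon=C(\log^3n+\bar w+\log^+\varrho)$. We obtain, for $x_a$ near $t$,

$$\tilde u(t)\ge q_a-\epsilon\ \text{ if }a\in S,\qquad \tilde u(t)\le q_a+\epsilon\ \text{ if }a\notin S. \tag{A.8}$$

Let $d=\tilde u-u_n$, so that $\Lambda d=p_n-\tilde p$. For almost every $t$ with $\Lambda d(t)\ne0$, one of four cases occurs.

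- $\tilde p<p_n$ and $u_n<\kappa_n$. Then $\tilde p<\nu_n$, so an observation node near $t$ is unselected.
- $\tilde p<p_n$ and $u_n=\kappa_n$. By the choice of $M_0$, an auxiliary node near $t$ is unselected.
- $\tilde p>p_n$ and $u_n>0$. Then $\tilde p>\nu_n$, so an auxiliary node near $t$ is selected.
- $\tilde p>p_n$ and $u_n=0$. Then $\tilde p>0$, so some node near $t$ is selected.

By (A.8), $d(t)\le\epsilon$ in the first two cases and $d(t)\ge-\epsilon$ in the last two. Therefore

$$\mathcal E\big((d-\epsilon)^+\big)\le\int(d-\epsilon)^+\Lambda d\le0,$$

and the same holds for $-d$. So either $d$ is constant or $|d|\le\epsilon$.

For an arc $I$, let $\psi=I_I*\zeta$. Then $\Lambda\psi$ is a difference of two translates of $\big(L(\cdot+\ell)-L\big)/(\pi\ell)$, so $\|\Lambda\psi\|_1\le C\log n$. Hence

$$\Big|\int\psi\,(p_n-\tilde p)\Big|=\Big|\int d\,\Lambda\psi\Big|\le C\epsilon\log n.$$

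Removing the smoothing changes the counts by $O(n\ell)$. Thus $D\le Cn\epsilon\log n$. Finally, (A.7) and Markov's inequality give $\mathrm E_{\mathrm Q}(\log^+\varrho)^2\le C\log^2n$. □

Since $|S|=m=\overline\Delta_n^{-1}\int p_n$, integration by parts gives, for $g$ with total variation $\mathrm{TV}(g)$ on $[0,2\pi)$,

$$\Big|g(S)-\overline\Delta_n^{-1}\int gp_n\Big|\le D\,\mathrm{TV}(g). \tag{A.9}$$

Let $h\to0$ with $nh\ge n^c$, and put $k=h/\overline\Delta_n$. Below, $\psi$ and $\tilde\psi$ are nonnegative functions of bounded variation that are at most $Ce^{-|x|}$. We write $[\psi]$ for the diagonal matrix with entries $\psi((x_a-\bar t)/h)$ at observation nodes and zero at auxiliary nodes.

**Lemma A.3** (i) *For arbitrary weights, with an $o(1)$ term that does not depend on them,*

$$\operatorname{tr}(P[\psi])\le k\Big(\lambda(\bar t)\int\psi+o(1)\Big)+C\bar w\log n.$$

(ii) *If $w_i=\Delta_i$ and $n\kappa_n\ge\log^7n$, then*

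$$k^{-1}\operatorname{tr}(P[\psi])\to\lambda(\bar t)\int\psi,\qquad k^{-1}\operatorname{tr}(P[\psi]P[\tilde\psi])\to\lambda(\bar t)\int\psi\tilde\psi,$$

*and, uniformly in $x\ge0$,*

$$\sum_{a:\,|x_a-\bar t|>xh}(P[\psi]P)_{aa}\le C(ke^{-x}+\log^8n).$$

*Proof* Let $g=\psi((\cdot-\bar t)/h)$ on all nodes. For every arc, $N_n(I)=\overline\Delta_n^{-1}\int_I\nu_n+O(\log^2n)$. Hence $k^{-1}\operatorname{tr}[\psi]\to\nu(\bar t)\int\psi$.

(i) If $\lambda(\bar t)=\nu(\bar t)$, use $P_{aa}\le1$. Otherwise (A.4) gives $p_n(t)\to\lambda(\bar t)$. We then bound $\operatorname{tr}(P[\psi])\le\mathrm E_{\mathrm Q}\,g(S)$ by (A.9) and Lemma A.2.

(ii) Now $\bar w=O(\log n)$. By (A.7), the event $\mathcal G=\{\varrho\le n^{10}\}$ has probability $1-O(n^{-8})$. On $\mathcal G$, we have $n\epsilon\le C\log^3n$ and $D\le C\log^4n$.

Divide the circle into arcs of length comparable to $\log^5n/n$. By (A.1), $n\tilde u$ oscillates by at most $C\log^6n$ on each. By (A.8), on $\mathcal G$ no such arc $I$ contains both a selected auxiliary node and an unselected observation node. The numbers of these two kinds of nodes in $I$ are therefore the positive and negative parts of

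$$|S\cap I|-N_n(I)=\overline\Delta_n^{-1}\int_I(p_n-\nu_n)+O(\log^4n). \tag{A.10}$$

Suppose first that $\lambda(\bar t)<\nu(\bar t)$. By (A.4) and (A.10), on $\mathcal G$ no auxiliary node is selected in a fixed neighborhood of $\bar t$. Thus $[\psi](S)-g(S)\to0$ in $L^2(\mathrm Q)$. Now (A.9) gives the first limit, and also $\operatorname{Var}_{\mathrm Q}[\psi](S)=O(\log^8n)=o(k)$.

Suppose next that $\lambda(\bar t)=\nu(\bar t)$. Then $(\nu_n-p_n)^+(t)\to0$ by (A.4). By (A.10), for fixed $x$, the expected number of unselected observation nodes within $xh$ of $\bar t$ is $o(k)$. Since $\psi$ decays exponentially, $\operatorname{tr}((\mathrm{Id}-P)[\psi])=o(k)$. This gives the first limit, and

$$\operatorname{Var}_{\mathrm Q}[\psi](S)=\operatorname{tr}\big(P[\psi](\mathrm{Id}-P)[\psi]\big)\le\operatorname{tr}\big((\mathrm{Id}-P)[\psi^2]\big)=o(k).$$

In both cases, the second limit follows from the first, (A.6) and the Cauchy–Schwarz inequality.

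Finally, let $\chi$ be the indicator of $\{|t-\bar t|>xh\}$. The last sum in the lemma is at most

$$\operatorname{tr}(P\chi Pg)=\mathrm E_{\mathrm Q}(\chi g)(S)-\operatorname{Cov}_{\mathrm Q}\big(\chi(S),g(S)\big).$$

By (A.9) and Lemma A.2, this is at most $C(ke^{-x}+\log^8n)$. □

*Proof of Theorem 3.1* We use the integration by parts behind the van Trees inequality [10]. Take $h$ as in Theorem 3.2(ii), and let

$$g(t)=\frac{(e^{-|t-\bar t|/h}-e^{-\bar t/h})^+}{1-e^{-\bar t/h}}.$$

Then $g(0)=0$, $g(\bar t)=1$, $0\le g(t)\le e^{-|t-\bar t|/h}$ and $\|g'\|_2^2\sim1/h$. The variable $z=\eta\int g'\,dB/\|g'\|_2^2$ is centered normal with variance $\eta^2/\|g'\|_2^2$. It is independent of the process $Y=\log\sigma^2-zg$.

Given $(Y,z)$, the vector $Z$ is centered normal with covariance (A.5), where $w_i=\int_{t_{i-1}}^{t_i}\sigma_s^2\,ds$. The $z$-derivative of this covariance is $\Psi^\top G\Psi$. Here $G$ is diagonal, it vanishes at auxiliary nodes, and $G_{ii}$ is a weighted average of $g$ over $[t_{i-1},t_i]$. The Fisher information for $z$ is therefore

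$$\mathcal I=\tfrac12\operatorname{tr}(PGPG)\le\tfrac12\operatorname{tr}(PG^2)\le\tfrac12\operatorname{tr}\big(P[e^{-2|\cdot|}]\big)+1,$$

because $e^{-2|\cdot|}$ has total variation 2. We have $\bar w\le C\log n+\sup_t|\log\sigma_t^2|$. So Lemma A.3(i) gives $\mathrm E\,\mathcal I\le\frac12k(\lambda(\bar t)+o(1))$.

Let $\mathcal S$ be the $z$-derivative of the logarithm of the joint density of $(z,Z)$ given $Y$. Then

$$\mathrm E\,\mathcal S^2=\frac{\|g'\|_2^2}{\eta^2}+\mathrm E\,\mathcal I\le(1+o(1))\,\frac1\eta\sqrt{\frac{2\lambda(\bar t)}{\overline\Delta_n}}. \tag{A.11}$$

Put $F=T_n(Z)e^{-Y_{\bar t}-z}-1$. We may assume that $\mathrm EF^2<\infty$. Since $\partial_zF=-(F+1)$, integration by parts in $z$ gives $\mathrm E[F\mathcal S]=1+\mathrm EF$. The boundary terms vanish because $z$ is Gaussian and, for fixed $n$ and $Y$, the conditional density of $Z$ is $O(e^{m|z|/2})$.

By the Cauchy–Schwarz inequality, $\|F\|_2\ge1/(1+\|\mathcal S\|_2)$. Together with (A.11), this proves (3.2). □

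*Proof of Theorem 3.2* Take $w_i=\Delta_i$. By (A.5), we can realize $\delta_n\xi$ as $\sum\sqrt{w_a}\,e(x_a)y_a$, summed over the auxiliary nodes, with i.i.d. standard normal $y_a$ independent of $\mathcal F$. Set $v_a=1$ at these nodes. At the observation nodes, set

$$y_i=\frac{\Delta X_i}{\sqrt{\Delta_i}},\qquad v_i=\frac1{\Delta_i}\int_{t_{i-1}}^{t_i}\sigma_s^2\,ds.$$

Then $Z=\Psi^\top y$. The vector $\widehat y$ consists of the observation coordinates of $Py$, and $\Pi$ is the observation block of $P$. Let $c_n=\sum_{i=1}^n(P[K]P)_{ii}$ and $A=P[K]P/c_n$. Definition (3.3) becomes

$$\widetilde\sigma_n^2(\bar t)=\mathcal M_n+\sum_{i=1}^nA_{ii}v_i,\qquad \mathcal M_n=y^\top Ay-\sum_aA_{aa}v_a. \tag{A.12}$$

For every $x>0$, we have $\operatorname{tr}(P[K]P[I_{[-x,x]}])\le c_n\le\operatorname{tr}(P[K])$. So Lemma A.3(ii) gives $c_n\sim k\lambda(\bar t)$, and shows that the auxiliary diagonal entries of $A$ sum to $o(1)$. With $\|\cdot\|_{\mathrm F}$ the Frobenius norm, it also gives

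$$\|A\|_{\mathrm{op}}\le\frac Ck,\qquad k\|A\|_{\mathrm F}^2\to\frac{\int K^2}{\lambda(\bar t)},\qquad \sum_{|x_a-\bar t|>xh}A_{aa}\le C\Big(e^{-x}+\frac{\log^8n}k\Big). \tag{A.13}$$

Let $J$ be the set of observation nodes within $h\log k$ of $\bar t$, and note that $h\log k\to0$. Let $A^J$ agree with $A$ on $J\times J$ and vanish elsewhere. As $A$ is positive semidefinite,

$$\|A-A^J\|_{\mathrm F}^2\le2\|A\|_{\mathrm{op}}\sum_{a\notin J}A_{aa}=o(1/k). \tag{A.14}$$

*Part (i), the smoothing term.* Spread the mass $A_{ii}$ uniformly over $[(t_{i-1}-\bar t)/h,(t_i-\bar t)/h]$. By Lemma A.3(ii) and $\ell=o(h)$, the resulting probability measures converge weakly to $K(x)\,dx$. On a separate space, take variables $\Xi_n\to\Xi$ a.s. with these laws.

By (A.13), the event $E_n=\{|\Xi_n|\vee|\Xi|\le\log k\}$ has probability $1-o(k^{-1/2})$, and $|\Xi_n-\Xi|I_{E_n}$ is bounded in $L^2$. Hence $\mathrm E[|\Xi_n-\Xi|^{\Gamma/2}I_{E_n}]\to0$. Set $\sigma=0$ outside $[0,2\pi]$, and compare $\sigma^2_{\bar t+h\Xi_n}$ with $\sigma^2_{\bar t+h\Xi}$. This gives

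$$\mathrm E\Big|\sum_iA_{ii}v_i-\int_0^{2\pi}f_n(s-\bar t)\sigma_s^2\,ds\Big|=o(h^{\Gamma/2})+o(k^{-1/2})=o(k^{-1/2}). \tag{A.15}$$

*Part (i), the drift.* Write $y=y^\circ+b$, where $b_i=\Delta_i^{-1/2}\int_{t_{i-1}}^{t_i}\mu_s\,ds$ and $b$ vanishes at auxiliary nodes. Then $|b|\le C$, and the restriction of $b$ to $J$ has norm $o(1)$, uniformly on $\Omega$. The coordinates of $y^\circ$ are centered and uncorrelated, with bounded variances. So $b^\top Ab=O(1/k)$, and

$$\mathrm E|b^\top Ay^\circ|\le C\|A-A^J\|_{\mathrm F}+o(1)\|A\|_{\mathrm F}=o(k^{-1/2}).$$

We can thus replace $y$ by $y^\circ$ in $\mathcal M_n$.

*Part (i), the martingale term.* List the auxiliary nodes first, and then the observation nodes in time order. For a deterministic symmetric matrix $G$,

$$\mathcal M(G)=\sum_a\Big(G_{aa}\big((y_a^\circ)^2-v_a\big)+2y_a^\circ\sum_{c<a}G_{ac}y_c^\circ\Big)$$

is a sum of martingale differences. Burkholder's inequality gives

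$$\Big\|\sum_{c<a}G_{ac}y_c^\circ\Big\|_4^2\le C\max_c\|y_c^\circ\|_4^2\sum_cG_{ac}^2.$$

Hence $\|\mathcal M(G)\|_2\le C\|G\|_{\mathrm F}$. By (A.14), we can replace $A$ by $A^J$.

Put $\tau=\bar t-h\log k$ and $\varepsilon_i=\Delta W_i/\sqrt{\Delta_i}$. Since $\sigma$ is bounded and mean square continuous near $\bar t$,

$$\max_{i\in J}\big(\|y_i^\circ-\sigma_\tau\varepsilon_i\|_4+\|v_i-\sigma_\tau^2\|_2\big)\to0.$$

The same martingale estimate, applied to these differences, yields

$$\sqrt k\,\mathcal M_n=\sigma_\tau^2\,\sqrt k\,\big(\varepsilon^\top A^J\varepsilon-\operatorname{tr}A^J\big)+o_p(1).$$

We have $\|A^J\|_{\mathrm{op}}/\|A^J\|_{\mathrm F}\to0$. After diagonalization, Lyapunov's theorem and (A.13) show that the factor multiplying $\sigma_\tau^2$ tends to $\mathbf N\big(0,2\int K^2/\lambda(\bar t)\big)$.

This factor depends only on the increments of $W$ in an interval shrinking to $\bar t$. For any bounded $\mathcal F$-measurable variable, its conditional expectation given $W$ can be approximated in $L^1$ by functions of the increments outside neighborhoods of $\bar t$. Each such function is eventually independent of the factor. The convergence is therefore stable, with a limit independent of $\mathcal F$.

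Since $\sigma_\tau\to\sigma_{\bar t}$ in probability, (A.12) and (A.15) prove the limit in (i). The last assertion of (i) holds because the centering differs from $\sigma_{\bar t}^2$ by $O(h^{\Gamma/2})$ in $L^1$.

*Part (ii).* Given $\sigma$, the $y_a$ are independent centered normal variables with variances $v_a$. So $\mathcal M_n$ has conditional mean zero and conditional variance $2\sum_{a,c}A_{ac}^2v_av_c$. The expectations $\mathrm E[v_av_c/\sigma_{\bar t}^4]$ are bounded, and they tend to one uniformly on $J\times J$. By (A.13), (A.14) and $\int K^2=1/4$,

$$\mathrm E[\mathcal M_n^2/\sigma_{\bar t}^4]\sim\frac1{2k\lambda(\bar t)}.$$

In model (3.1), $\|\sigma_s^2/\sigma_{\bar t}^2\|_2\le C$ and $\|(\sigma_s^2-\sigma_t^2)/\sigma_{\bar t}^2\|_2\le C|s-t|^{1/2}$. By Minkowski's inequality, the argument for (A.15) therefore applies in $L^2$, with $\Gamma=1$, after division by $\sigma_{\bar t}^2$. Moreover,

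$$\big\|\sigma_s^2/\sigma_{\bar t}^2-1-\eta(B_s-B_{\bar t})\big\|_2\le C|s-\bar t|.$$

It follows that

$$\mathrm E\Big[\Big(\sum_iA_{ii}v_i/\sigma_{\bar t}^2-1\Big)^2\Big]\sim2\eta^2h\int_0^\infty\big(\tfrac12e^{-x}\big)^2dx=\frac{\eta^2h}4.$$

The two errors are orthogonal. For the stated bandwidth, the risk is thus asymptotic to

$$\frac{\overline\Delta_n}{2h\lambda(\bar t)}+\frac{\eta^2h}4=\eta\sqrt{\frac{\overline\Delta_n}{2\lambda(\bar t)}}.\qquad\square$$

*Proof of Proposition 4.1* In both cases of (i), $u\equiv0$ is a potential.

For (ii), fix $\theta_0\in(\nu_*,\nu(\bar t))$. Since $\kappa>0$, zero is not a potential for $\theta_0$. Hence $\min\mathcal J_{\theta_0}=-c$ for some $c>0$. For $\theta\in[\theta_0,\nu(\bar t)]$, a minimizer $u$ of $\mathcal J_\theta$ satisfies

$$-\theta\int u\le\mathcal J_\theta(u)\le\min\mathcal J_{\theta_0}=-c.$$

As $\omega\ge1/(4\pi)$, we get $Ru(\bar t)\ge c/(4\pi\nu(\bar t))$, uniformly in $\theta$. By (2.3), every such $\theta$ close enough to $\nu(\bar t)$ is lossless. □

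*Proof of Proposition 4.2* If $\theta\le1-\beta$, then $u\equiv0$ is a potential. Otherwise, put $a^2=(1-\theta)/\beta\in(0,1)$ and

$$u(t)=4\beta\int_0^{\sin(t/2)}\sqrt{(x^2-a^2)^+}\,dx,\qquad 0\le t\le2\pi.$$

Then $0\le u<2\beta\le\kappa$, and $u$ vanishes exactly where $\sin^2(t/2)\le a^2$. Taking the square root that equals 1 at the origin, let

$$F(z)=\beta\Big(\frac{1+z}{2z}\sqrt{z^2-2(1-2a^2)z+1}-\frac{z+z^{-1}}2-a^2\Big).$$

The pole at zero cancels. So $F$ is analytic in the unit disc and continuous on its closure, with $F(0)=0$. At $z=e^{\mathrm it}$, the expression under the root equals $4z(a^2-\sin^2(t/2))$, and the root is positive at $z=\pm1$. It follows that $\operatorname{Im}F(e^{\mathrm it})=-u'(t)$.

Since $\Lambda u$ is the conjugate function of $u'$,

$$\Lambda u(t)=\operatorname{Re}F(e^{\mathrm it})=\theta-\nu(t)+2\beta|\cos(t/2)|\sqrt{(a^2-\sin^2(t/2))^+}.$$

Thus $p=\theta-\Lambda u$ is the stated density, and (2.2) holds. By continuity, $\lambda=p$ everywhere. Finally, $\lambda(\bar t)=\nu(\bar t)$ if and only if $\theta\ge1-\beta\sin^2(\bar t/2)=(\nu(\bar t)+\nu_*)/2$. □

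## References

1. Avron, H., Boutsidis, C.: Faster subset selection for matrices and applications. SIAM J. Matrix Anal. Appl. **34**, 1464–1499 (2013)
2. Baik, J., Kriecherbauer, T., McLaughlin, K.T.-R., Miller, P.D.: Discrete Orthogonal Polynomials: Asymptotics and Applications. Princeton University Press, Princeton (2007)
3. Breuer, J., Duits, M.: The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. Adv. Math. **265**, 441–484 (2014)
4. Clément, E., Gloter, A.: Limit theorems in the Fourier transform method for the estimation of multivariate volatility. Stoch. Process. Appl. **121**, 1097–1124 (2011)
5. Chen, R.Y.: The Fourier transform method for volatility functional inference by asynchronous observations. arXiv:1911.02205 (2019)
6. Dragnev, P.D., Saff, E.B.: Constrained energy problems with applications to orthogonal polynomials of a discrete variable. J. Anal. Math. **72**, 223–259 (1997)
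7. Feichtinger, H.G., Gröchenig, K., Strohmer, T.: Efficient numerical methods in non-uniform sampling theory. Numer. Math. **69**, 423–440 (1995)
8. Figueroa-López, J.E., Li, C.: Optimal kernel estimation of spot volatility of stochastic differential equations. Stoch. Process. Appl. **130**, 4693–4720 (2020)
9. Foster, D., Nelson, D.: Continuous record asymptotics for rolling sample variance estimators. Econometrica **64**, 139–174 (1996)
10. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli **1**, 59–79 (1995)
11. Gross, D.J., Witten, E.: Possible third-order phase transition in the large-$N$ lattice gauge theory. Phys. Rev. D **21**, 446–453 (1980)
12. Guionnet, A., Huang, J.: Rigidity and edge universality of discrete $\beta$-ensembles. Commun. Pure Appl. Math. **72**, 1875–1982 (2019)
13. Lyons, R.: Determinantal probability measures. Publ. Math. IHÉS **98**, 167–212 (2003)
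14. Malliavin, P., Mancino, M.E.: Fourier series method for measurement of multivariate volatilities. Finance Stoch. **6**, 49–61 (2002)
15. Mancini, C., Mattiussi, V., Renò, R.: Spot volatility estimation using delta sequences. Finance Stoch. **19**, 261–293 (2015)
16. Mancino, M.E., Mariotti, T., Toscano, G.: Asymptotic normality for the Fourier spot volatility estimator in the presence of microstructure noise. arXiv:2209.08967 (2022)
17. Platte, R.B., Trefethen, L.N., Kuijlaars, A.B.J.: Impossibility of fast stable approximation of analytic functions from equispaced samples. SIAM Rev. **53**, 308–318 (2011)
18. Rakhmanov, E.A.: Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. Sb. Math. **187**, 1213–1228 (1996)
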